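# On the Iteration Count of Two-Step Modulus-Based Methods for Nonlinear Complementarity Problems: Feasibility Margins and a Phase Transition on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations needed by the two-step modulus-based accelerated overrelaxation method, with $0\le\beta\le\omega\le1$ and $\Omega=(1+\delta)D$, $\delta>0$. The system matrix is an $H_+$-matrix, weakly diagonally dominant by rows, and the source term is diagonal and nondecreasing, with slope bounded in terms of $\delta$. We bound the count by a feasibility margin, regardless of the conditioning of the matrix. For $M$-matrices and concave sources, the margin determines up to constant factors the time needed to halve the error from a sufficiently large ball of initial vectors.

If the matrix is also dominant by columns, and the data are independent and bounded with uniformly positive means, then with high probability the count is controlled by the principal submatrices of order $O(\log n)$. For the Laplacian on a $d$-dimensional grid, with bounded i.i.d. data and a bounded concave source, we prove a phase transition between $(\log n)^{2/d}$ and $n^{2/d}$ iterations per digit. Both leading constants are found, in the limit of large order followed by small tolerance.

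**AMS subject classifications:** 90C33, 65F10, 65Y20, 60K37

**Key words:** Nonlinear complementarity problems, two-step modulus-based methods, $H_+$-matrix, average-case analysis, phase transition.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $f(z)=(f_1(z_1),\dots,f_n(z_n))^T$, where each $f_i$ is differentiable and nondecreasing on $[0,\infty)$. We consider the nonlinear complementarity problem

$$z\ge0,\qquad w:=Az+q+f(z)\ge0,\qquad z^Tw=0. \tag{1.1}$$

It describes discretized free boundary problems with a source term, and for $f=0$ it is the linear complementarity problem [1].

Bai [2] introduced modulus-based matrix splitting methods for the linear problem, and Zhang [3] proposed a two-step version. These were carried over to (1.1) by Xia and Li [4] and by Xie, Xu and Zeng [5]. Li, Wang and Yin [6] proved that the two-step method converges for $H_+$-matrices. See [7] for a recent survey.

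The vector $q$ plays no part in the estimates of [6], so any iteration count derived from them must hold for the worst right-hand side. The experiments suggest that much more is true. In Example 4.1 of [6], where $q$ oscillates in sign, the two-step Gauss–Seidel method takes 8 or 9 iterations for $n$ between $256^2$ and $2048^2$, although $\|A^{-1}\|_\infty$ is unbounded in $n$. This paper asks what determines the count, and when it is nearly independent of $n$. Under assumptions (H1) and (H2) of Section 2, we prove the following.

1. The count is bounded in terms of a feasibility margin, which is the value of a linear program (Theorem 3.1). For $M$-matrices there is a converse (Theorem 3.2). For concave sources of admissible slope, the two results give the order of the halving time on every instance, for all sufficiently large balls of initial vectors.

2. Suppose that $A$ is weakly dominant by rows and columns, and that the numbers $q_i+f_i(0)$ are independent and bounded, with means at least $m>0$. Then, with high probability, the norm of the inverse comparison matrix can be replaced by its maximum over principal submatrices of order $O(\log n)$ (Theorem 4.1). If the graph of $A$ is connected and its nonzero entries have comparable size, $O(\log^2n)$ iterations per digit suffice from the zero vector, however close $A$ is to a singular matrix.

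3. Let $A$ be the Laplacian on a $d$-dimensional grid in lexicographic order. Let the $q_i$ be bounded and i.i.d., and let all $f_i$ equal one bounded concave function of admissible slope. Put $\xi=q_1+f_1(\infty)$. If $\mathbb E\xi>0$ and $\mathbb P(\xi<0)>0$, the count per digit has order $(\log n)^{2/d}$. If $\mathbb E\xi<0$, it has order $n^{2/d}$. Theorem 4.2 gives both constants, for the worst start in a ball containing zero, as $n\to\infty$ and then the tolerance tends to zero. It also shows that the linear problem with nondegenerate mean-zero data is slow.

We know of no earlier instance-wise characterization or average-case analysis of modulus-based iterations. Average-case results for pivoting methods [8] concern different random models. The algorithms of [9, 10] have strong worst-case bounds for symmetric problems, but use graph sparsification or fast linear solvers and give no information about splitting iterations.

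Several ideas below have earlier sources. Strict subsolutions give rates for order-preserving iterations in Hanouzet and Joly [11], and positive costs play a similar role in Bonet [12]. The modulus iteration does not preserve order, and our bound is false for its one-step Gauss–Seidel form (Example 5.2). We therefore use a signed random walk, in the tradition of [13], and exploit both sweep directions.

The linear problem for a graph Laplacian also describes the divisible sandpile, whose stabilization threshold on infinite graphs is studied in [14, 15]. Finally, the scale $(\log n)^{2/d}$ and the Faber–Krahn constant are familiar from random walks among independent traps [16, 17]. Here the traps are determined by the unknown solution and are not independent. Lemma 4.1 deals with this difficulty.

Section 2 describes the method. Section 3 contains the deterministic theorems and Section 4 those for random data. Examples are given in Section 5 and conclusions in Section 6.

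## 2. Two-step modulus-based matrix splitting iteration methods

Inequalities, absolute values and positive parts are componentwise. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the maximum norm and its induced norm, and $A_S$ for the principal submatrix indexed by $S$.

Let $A=D-L-U=D-B$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper parts of $A$. The comparison matrix is $\langle A\rangle=|D|-|B|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. In that case $\langle A\rangle_S^{-1}\ge0$ for every $S$.

The following assumptions hold throughout.

**(H1)** $A$ is an $H_+$-matrix and $\langle A\rangle\mathbf 1\ge0$.

**(H2)** $0\le\beta\le\omega\le1$, $\omega>0$, and $\Omega=(1+\delta)D$, where $\delta>0$ and $0\le f_i'\le\delta a_{ii}$ for all $i$.

Every $H_+$-matrix satisfies (H1) after a positive diagonal similarity, which amounts to weighting the maximum norm. The bound on $f_i'$ is the condition $\Omega\ge D+\bar J$ of [6].

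We call a level $t\ge0$ *admissible* if either $t=0$, or every $f_i$ is concave on $[0,t]$ and satisfies $f_i'\le\delta a_{ii}/2$ on $[0,\infty)$.

**Algorithm 2.1** ([5, 6]). Let $M_1=(D-\beta L)/\omega$ and $M_2=(D-\beta U)/\omega$. Given $x^{(0)}$, compute for $k=0,1,\dots$

$$\begin{aligned}
(\Omega+M_1)x^{(k+\frac12)}&=(M_1-A)x^{(k)}+(\Omega-A)|x^{(k)}|-q-f(z^{(k)}),\\
(\Omega+M_2)x^{(k+1)}&=(M_2-A)x^{(k+\frac12)}+(\Omega-A)|x^{(k+\frac12)}|-q-f(z^{(k+\frac12)}),
\end{aligned}\tag{2.1}$$

where $z=|x|+x$ at every half-step.

The choice $\omega=\beta=1$ is the two-step modulus-based Gauss–Seidel method (TMGS).

The mapping in (1.1) is a continuous uniform $P$-function, so there is a unique solution $(z^*,w^*)$ [18]. Both half-steps fix $x^*=(z^*-\Omega^{-1}w^*)/2$.

For $H\ge0$ and $0<\varepsilon\le1/2$, define the *iteration count* $K(H,\varepsilon)$ as the least $k$ such that

$$\|x^{(k)}-x^*\|\le\varepsilon\|x^{(0)}-x^*\|\quad\text{whenever}\quad\|x^{(0)}-x^*\|\le H.$$

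It is nondecreasing in $H$, and it covers the start $x^{(0)}=0$ when $H\ge\|x^*\|$. Note that $\|z^{(k)}-z^*\|\le2\|x^{(k)}-x^*\|$.

## 3. Convergence theorems with an $H_+$-matrix

Define the *feasibility margin*

$$\mu(H,t)=\max_{0\le y\le H\mathbf 1}\ \min_i\ \frac{(\langle A\rangle y+q+f(t\mathbf 1))_i}{a_{ii}}. \tag{3.1}$$

Multiplying $A,q,f,\Omega$ by $D^{-1}$ changes neither the iterates nor $\mu$. We therefore take $D=I$ in the arguments of this section. Constants in this section depend only on $\delta$ and $\omega$.

Put $a=\delta+1/\omega-1\ge\delta$ and $b=\beta/\omega\in[0,1]$. Index the half-steps by $x_\ell=x^{(\ell/2)}$, and write $z_\ell=2x_\ell^+$ and $e_\ell=x_\ell-x^*$. Let $(L_\ell,U_\ell)$ be $(L,U)$ for even $\ell$ and $(U,L)$ for odd $\ell$.

Define slopes $\sigma_{\ell,i}\in[0,1]$ and $J_{\ell,i}\in[0,\delta]$ by

$$z_{\ell,i}-z_i^*=2\sigma_{\ell,i}e_{\ell,i},\qquad f_i(z_{\ell,i})-f_i(z_i^*)=J_{\ell,i}(z_{\ell,i}-z_i^*).$$

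If $e_{\ell,i}=0$, take $\sigma_{\ell,i}=1$ when $x_i^*>0$ and $\sigma_{\ell,i}=0$ otherwise. If $z_{\ell,i}=z_i^*$, take $J_{\ell,i}=f_i'(z_i^*)$. Set

$$\theta_{\ell,i}=1-\frac{2\delta(1-\sigma_{\ell,i})+2J_{\ell,i}\sigma_{\ell,i}}{a}\in[-1,1].$$

Regard $\sigma_\ell$ and $\theta_\ell$ as diagonal matrices. Since $|x_\ell|-|x^*|=(2\sigma_\ell-I)e_\ell$, subtracting the fixed-point equation from (2.1) gives

$$(2+a)e_{\ell+1}=bL_\ell e_{\ell+1}+a\theta_\ell e_\ell+L_\ell(2\sigma_\ell-bI)e_\ell+2U_\ell\sigma_\ell e_\ell. \tag{3.2}$$

We have $|2\sigma_{\ell,i}-b|\le2-b$ and $|B|\mathbf 1\le\mathbf 1$. Evaluating (3.2) at a largest component of $|e_{\ell+1}|$ therefore yields

$$\|e_{\ell+1}\|\le\|e_\ell\|. \tag{3.3}$$

Further damping comes from the vector

$$r=w^*+\big(f(t\mathbf 1)-f(z^*)\big)^+. \tag{3.4}$$

**Lemma 3.1.** *Let $t$ be admissible, and let $H>0$ satisfy $H\ge\max(\|e_0\|,t,\|r\|)$. Then, for all $\ell$ and $i$,*

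$$\min(\sigma_{\ell,i},|\theta_{\ell,i}|)\le1-\frac{r_i}{4(1+a)H}.$$

*Proof.* We omit the indices and assume $r>0$. By (3.3), $|e|\le H$.

Suppose first that $w^*\ge r/2$, so that $x^*\le-r/(4(1+\delta))$. If $x\le0$, then $\sigma=0$. Otherwise $\sigma=1-|x^*|/e$. The assertion follows in both cases.

Suppose next that $f(t)-f(z^*)\ge r/2$, so that $z^*<t$. If $z\le t$, concavity gives
$$J\ge\frac{f(t)-f(z^*)}{t-z^*}\ge\frac r{2H}.$$
If $z>t$, monotonicity and $z-z^*\le2H$ give $J\ge r/(4H)$.

There is nothing more to prove if $\sigma\le1/2$. If $\sigma>1/2$, then $J\le\delta/2$ gives

$$a(1-\theta)\ge J,\qquad a(1+\theta)=2(a-\delta)+2\sigma(\delta-J)\ge J.$$

Hence $|\theta|\le1-r/(4aH)$. ∎

We now interpret (3.2) as a walk on pairs (site, clock), in which every move carries a factor. From $(i,\ell+1)$ the walk *holds* with probability $h=a/(2+a)$, moving to $(i,\ell)$ with factor $\theta_{\ell,i}$. Otherwise it *jumps*. It then chooses a site $j$ with probability $|B_{ij}|$, and dies with factor zero with the remaining probability.

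- If $(U_\ell)_{ij}\ne0$, it moves to $(j,\ell)$ with factor $\operatorname{sign}(B_{ij})\sigma_{\ell,j}$.
- If $(L_\ell)_{ij}\ne0$, it tosses a coin. With probability $b/2$ it moves to $(j,\ell+1)$ with factor $\operatorname{sign}(B_{ij})$. Otherwise it moves to $(j,\ell)$ with factor $\operatorname{sign}(B_{ij})(2\sigma_{\ell,j}-b)/(2-b)$.

All factors have modulus at most one, and the walk almost surely dies or reaches clock zero. Let $W$ be the product of the factors up to that moment, and let $Y$ be the final site. Iterating (3.2) gives

$$e_{\ell,i}=\mathbb E_{(i,\ell)}[W e_{0,Y}]. \tag{3.5}$$

Continue the walk to negative clocks, with $\sigma_\ell=\theta_\ell=0$ there. The conclusion of Lemma 3.1 remains valid for these clocks. A *round* consists of the holds at a site and the following jump. The sites $X_0,X_1,\dots$ of successive rounds form a Markov chain with transition matrix $|B|$. This chain, the numbers of holds and the coins are independent.

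Let $W_p$ be the product of the factors in the first $p$ rounds, and let $\tau_p$ be the clock time these rounds consume. Then

$$\mathbb E\tau_p\le(1+a/2)p,\qquad |W|\le|W_p|\ \text{ on }\{\tau_p<\ell\}.$$

**Lemma 3.2.** *There is a constant $c_0\in(0,1]$ with the following property. Under the assumptions of Lemma 3.1, let $V$ be diagonal with $0\le V\le c_0H^{-1}\operatorname{diag}(r)$, and put*

$$F_p=|B|\big((I+V)^{-1}|B|\big)^{p-1}.$$

*Then, for every vector $\phi\ge0$,*

$$\mathbb E_{(i,\ell)}\big[|W_p|\phi_{X_p}\big]\le(F_p\phi)_i. \tag{3.6}$$

*Consequently,*

$$\|e_\ell\|\le\Big(\|F_p\|+\max_i\mathbb P_{(i,\ell)}(\tau_p\ge\ell)\Big)\|e_0\|. \tag{3.7}$$

*For $V=0$, both inequalities hold for every initial vector.*

*Proof.* Condition on the sites $X_0,\dots,X_p$ of a surviving walk. For $1\le j\le p-1$, consider the two rounds at $i=X_{j-1}$ and $i'=X_j$, and suppose that they start at clock $k+1$. Since the sweep directions alternate, there is $k'\in\{k-2,k-3\}$ with $(U_{k'})_{ii'}\ne0$.

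The factor $\pm\sigma_{k',i'}$ occurs if there are exactly $k-k'$ holds at $i$. The factor $\theta_{k',i'}$ occurs if there are exactly $k-k'-2$ holds at $i$ and at least two holds at $i'$. Each of these events has probability at least $h^3(1-h)$.

By Lemma 3.1, the expected modulus of the product over the two rounds, given the earlier rounds, is at most $1-2c_0r_{i'}/H$, where
$$c_0=\frac{h^3(1-h)}{8(1+a)}.$$

The pairs of rounds with odd $j$ are disjoint, and so are those with even $j$. Each family gives a product bound for the conditional expectation of $|W_p|$. The geometric mean of the two bounds is

$$\prod_{j=1}^{p-1}(1-2c_0r_{X_j}/H)^{1/2}\le\prod_{j=1}^{p-1}(1+c_0r_{X_j}/H)^{-1}.$$

Summing over the sites proves (3.6), and (3.7) follows from (3.5). For $V=0$ one needs only $|W_p|\le1$. ∎

**Theorem 3.1.** *Assume (H1) and (H2). Let $t$ be admissible, and let $H>0$ satisfy $H\ge\max(\|x^*\|,t)$. If $\mu(H,t)>0$, then*

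$$K(H,\varepsilon)\le C\,\frac{H}{\mu(H,t)}\log\frac1\varepsilon,$$

*where $C$ depends only on $\delta$ and $\omega$.*

*Proof.* Let $y$ attain $\mu=\mu(H,t)$. We have $\|z^*\|\le2H$ and $\|r\|\le H':=(2+3\delta)H$. Apply Lemma 3.2 with $H'$ and $V=c_0\operatorname{diag}(r)/H'\le I$.

Since $z^*\ge0$,

$$\langle A\rangle z^*\le Az^*=w^*-q-f(z^*)\le r-q-f(t\mathbf 1).$$

Put $u=y-z^*+(2H+H'/c_0)\mathbf 1$. Its entries lie between $H'/c_0$ and $3H'/c_0$, so $Vu\ge r$. By (H1), $\langle A\rangle u\ge\mu\mathbf 1-r$. Hence $|B|u\le(I+V)u-\mu\mathbf 1$, and

$$0\le(I+V)^{-1}|B|u\le u-\frac\mu2\mathbf 1\le\Big(1-\frac{c_0\mu}{6H'}\Big)u.$$

In particular $H/\mu$ is bounded below by a positive constant. Moreover,
$$\|F_p\|\le3\exp\big(-c_0\mu(p-1)/(6H')\big).$$

Choose $p=O(H/\mu)$ so that $\|F_p\|\le1/4$, and let $\ell$ be the least even integer with $\ell\ge4(1+a/2)p$. By Markov's inequality and (3.7), $\ell/2$ iterations halve the error. By (3.3), the argument can be repeated from the new iterate. ∎

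**Theorem 3.2.** *Assume (H1) and (H2), and let $A$ be an $M$-matrix. If $H>0$ and $H\ge8\|x^*\|$, then $\mu(H,H)>0$ and*

$$K(H,1/2)\ge\frac{H}{350\,\mu(H,H)}.$$

*In particular, if the level $H$ is admissible, then $K(H,1/2)$ and $H/\mu(H,H)$ agree up to factors depending only on $\delta$ and $\omega$.*

*Proof.* Write $K=K(H,1/2)\ge1$, and start from $x_0=z^*/2+(H/4)\mathbf 1$. The entries of $e_0$ lie in $[H/4,3H/8]$. Thus $u_\ell=x_\ell-x_0$ satisfies

$$|u_\ell|\le\tfrac34H\mathbf 1\quad\text{for all }\ell,\qquad |u_{2K}|\ge\tfrac1{16}H\mathbf 1. \tag{3.8}$$

The entries of $z_0=2x_0$ lie in $[H/2,3H/4]$, and

$$g:=Az_0+q+f(z_0)=w^*+\tfrac12HA\mathbf 1+f(z_0)-f(z^*)\ge0.$$

The vector $x_0$ is the fixed point for the data $q-g$. Hence $u_\ell$ satisfies (3.2), with slopes taken relative to $x_0$ and with the additional term $-g$ on the right.

Let $\gamma=1/(8K)$. The contraction principle gives a vector $v\ge0$ with

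$$v=\min\Big\{\tfrac34H\mathbf 1,\ \frac{Bv+g}{1+\gamma}\Big\}.$$

We claim that $|u_\ell|\le(1+4\gamma)^\ell v$. We use induction on $\ell$ and, within each half-step, on the components in the order of the sweep. If $v_i=3H/4$, the claim follows from (3.8). Otherwise $(Bv+g)_i=(1+\gamma)v_i$, and

$$\begin{aligned}
(2+a)|u_{\ell+1,i}|&\le(1+4\gamma)^\ell\,(av+2Bv+g+4\gamma bL_\ell v)_i\\
&\le(1+4\gamma)^\ell(a+2+6\gamma+4\gamma^2)v_i\\
&\le(2+a)(1+4\gamma)^{\ell+1}v_i.
\end{aligned}$$

This proves the claim. With (3.8), it gives $v\ge H\mathbf 1/(16\mathrm e)$.

The vector $y=z_0-v+(H/4)\mathbf 1$ lies between $0$ and $H\mathbf 1$, and

$$Ay+q+f(H\mathbf 1)\ge g-Av\ge\gamma v\ge\frac{H}{128\,\mathrm eK}\mathbf 1.$$

Since $128\,\mathrm e<350$, the lower bound follows. The last assertion follows from Theorem 3.1. ∎

**Remark 3.1.** For fixed $t$, the ratio $H/\mu(H,t)$ tends to $\|\langle A\rangle^{-1}D\|$ as $H\to\infty$. Thus Theorem 3.1 contains a bound by the conditioning of $\langle A\rangle$ as a limiting case.

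**Remark 3.2.** A feasible vector also bounds the solution:

$$y\ge0,\quad\langle A\rangle y+q+f(t\mathbf 1)\ge0\quad\Longrightarrow\quad z^*\le y+t\mathbf 1. \tag{3.9}$$

Indeed, let $u=z^*-y-t\mathbf 1$ and $S=\{i:u_i>0\}$. On $S$ we have $w_i^*=0$ and $f_i(z_i^*)\ge f_i(t)$. Therefore $\langle A\rangle_Su_S\le(\langle A\rangle u)_S\le0$, which forces $S$ to be empty.

## 4. Convergence theorems with random data

We use Hoeffding's inequality [19]: for independent $\xi_j\in[-1,1]$,

$$\mathbb P\Big(\Big|\sum_jg_j(\xi_j-\mathbb E\xi_j)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\|g\|_2^2}\Big).$$

### 4.1. Diagonally dominant matrices

Define
$$\kappa(s)=\max\{\|\langle A\rangle_S^{-1}\|:1\le|S|\le s\},$$
so that $\kappa(n)=\|\langle A\rangle^{-1}\|$.

**Theorem 4.1.** *Assume (H1), (H2), $\langle A\rangle^T\mathbf 1\ge0$ and $a_{ii}\le1$. Let $t$ be admissible. Suppose that the $q_i$ are independent, and that $\xi_i=q_i+f_i(t)$ satisfies $|\xi_i|\le1$ and $\mathbb E\xi_i\ge m>0$. Put*

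$$s=\lceil32m^{-2}\log(2n^2)\rceil,\qquad H_0=8\kappa(s)+t.$$

*With probability at least $1-1/n$, we have $\|x^*\|\le H_0$ and*

$$K(H,\varepsilon)\le C\,\frac Hm\log\frac1\varepsilon\qquad\text{for all }H\ge H_0,\ 0<\varepsilon\le\tfrac12,$$

*where $C$ depends only on $\delta$ and $\omega$.*

*Proof.* Write $\kappa=\kappa(s)$, $\gamma=m/(8\kappa)$ and $\zeta=\xi-\mathbb E\xi$. Let $g^T$ be row $i$ of $\gamma(\langle A\rangle+\gamma I)^{-1}$. By (H1), $g\ge0$ and $\|g\|_1\le1$.

Split $g=g'+g''$ with $g'=(g-s^{-1}\mathbf 1)^+$. The support $S$ of $g'$ has at most $s$ elements, and $\|g''\|_2^2\le1/s$. For $j\in S$, the sign pattern and column dominance give

$$(\langle A\rangle^Tg')_j\le\big(\langle A\rangle^T(g-s^{-1}\mathbf 1)\big)_j\le(\langle A\rangle^Tg)_j\le\gamma\,1_{\{j=i\}}.$$

Hence $\|g'\|_1\le\gamma\kappa=m/8$, and $|\zeta^Tg'|\le m/4$. Hoeffding's inequality gives

$$\mathbb P(|\zeta^Tg''|>m/4)\le2\exp(-m^2s/32)\le n^{-2}.$$

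Thus, with probability at least $1-1/n$, the vector $v=(\langle A\rangle+\gamma I)^{-1}\zeta$ satisfies $\gamma\|v\|\le m/2$. On this event, $y=4\kappa\mathbf 1-v$ lies between $0$ and $8\kappa\mathbf 1$, and

$$\langle A\rangle y+\xi\ge\mathbb E\xi+\gamma v\ge\tfrac12m\mathbf 1.$$

Therefore $\mu(H,t)\ge m/2$ for $H\ge H_0$, and $\|z^*\|\le H_0$ by (3.9).

If $w_i^*>0$, then $z_i^*=0$ and $w_i^*\le a_{ii}\|z^*\|+1$. Since $1/a_{ii}\le\kappa$, we obtain $\|x^*\|\le(H_0+\kappa)/2\le H_0$. Theorem 3.1 completes the proof. ∎

**Corollary 4.1.** *In Theorem 4.1, suppose also that the undirected graph of $A$ is connected, and that its nonzero off-diagonal entries have modulus at least $a_{\min}>0$. If $s<n$, then $\kappa(s)\le2s^2/a_{\min}$.*

*Consequently, for fixed $m,t,a_{\min},\delta,\omega$ and large $n$, the method started at zero reduces the error by the factor $\varepsilon$ in $O(\log^2n\,\log(1/\varepsilon))$ iterations, with probability at least $1-1/n$.*

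*Proof.* For $|S|\le s$, extend $u=\langle A\rangle_S^{-1}\mathbf 1$ by zero. A path of at most $s$ edges joins a largest component of $u$ to the complement of $S$. Row and column dominance and the Cauchy–Schwarz inequality give

$$s\|u\|\ge u^T\langle A\rangle u\ge\frac12\sum_{i\ne j}|a_{ij}|(u_i-u_j)^2\ge\frac{a_{\min}}{2s}\|u\|^2.\qquad∎$$

### 4.2. The phase transition on grids

Let $\Lambda=\{1,\dots,N\}^d$ be ordered lexicographically, and let $n=N^d$. Take $A=I-B$, where $B_{ij}=1/(2d)$ for neighbouring sites and $B_{ij}=0$ otherwise. Let the $q_i$ be i.i.d. with a fixed bounded law. Let all $f_i$ equal one fixed bounded concave function $f$ with $0\le f'\le\delta/2$. Every level is then admissible, and $f=0$ is allowed. Put

$$\xi_i=q_i+f(\infty),\qquad\Phi(\alpha)=\log\mathbb E\,\mathrm e^{-\alpha\xi_1},\qquad\mathcal I=-\inf_{\alpha\ge0}\Phi(\alpha),\qquad\nu=1+\frac a2-\frac b4.$$

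Let $\lambda_d$ be the first Dirichlet eigenvalue of $-\Delta$ on the ball of volume one in $\mathbb R^d$.

Write $K_n(\varepsilon)=K(8\|x^*\|,\varepsilon)$. The notation $K_n(\varepsilon)\simeq k_n\log(1/\varepsilon)$ means the following. For every $\eta>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon<\varepsilon_0$,

$$\mathbb P\left(\left|\frac{K_n(\varepsilon)}{k_n\log(1/\varepsilon)}-1\right|\le\eta\right)\to1\qquad(N\to\infty).$$

**Theorem 4.2.** *Assume (H2) and the setting of this subsection.*

*(i) If $\mathbb E\xi_1>0$ and $\mathbb P(\xi_1<0)>0$, then*

$$K_n(\varepsilon)\simeq\frac{\nu d}{\lambda_d}\Big(\frac{\log n}{\mathcal I}\Big)^{2/d}\log\frac1\varepsilon.$$

*(ii) If $\mathbb E\xi_1<0$, then*

$$K_n(\varepsilon)\simeq\frac{\nu}{\pi^2}\,n^{2/d}\log\frac1\varepsilon.$$

*(iii) Suppose that $f=0$, $\mathbb Eq_1=0$ and $\operatorname{Var}q_1>0$. For every $\eta>0$ there are $c,C>0$ such that $cn^{2/d}\le K_n(1/2)\le Cn^{2/d}$ with probability at least $1-\eta$, for all large $N$.*

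From now on, constants may also depend on $d$, $f$ and the law of $q_1$. "With high probability" means with probability tending to one. Set

$$(R,\lambda)=\Big((\log n)^{1/d},\ \frac{\lambda_d\mathcal I^{2/d}}{2d}\Big)\ \text{ in case (i)},\qquad(R,\lambda)=\Big(N,\ \frac{\pi^2}2\Big)\ \text{ in case (ii)}.$$

Both assertions then read $K_n(\varepsilon)\simeq\frac{\nu R^2}{2\lambda}\log(1/\varepsilon)$. In case (i), the strictly convex function $\Phi$ attains its minimum at some $\alpha_*>0$, and $0<\mathcal I<\infty$.

We use three standard facts.

- Simple random walk satisfies $(B^p)_{ij}\le Cp^{-d/2}$ [20]. Hence $\|(B_S)^p\|\le1/2$ for some $p=O(|S|^{2/d})$, and $\kappa(s)\le Cs^{2/d}$.
- A bounded function $Z$ with bounded distributional Laplacian lies in $W^{2,2}_{\rm loc}$, and $\Delta Z=0$ almost everywhere on $\{Z=0\}$ [21].
- If $\phi\in H^1(\mathbb R^d)$ vanishes outside a set of measure at most $v$, then $\int|\nabla\phi|^2\ge\lambda_dv^{-2/d}\int\phi^2$. This is the Faber–Krahn inequality [22].

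In case (i), choose a fixed $t$ with $\mathbb Eq_1+f(t)>0$. After rescaling the unknowns and the data by a constant, Theorem 4.1 shows that, with high probability,

$$\|x^*\|\le CR^2,\qquad K_n(\varepsilon)\le CR^2\log(1/\varepsilon)\quad\text{for all }\varepsilon\le\tfrac12. \tag{4.1}$$

**Lemma 4.1.** *In case (i), define $r$ by (3.4) with $t=R$. For every $\eta>0$ there is $\Theta>0$ such that, with high probability,*

$$\lambda_{\min}\big(A+\Theta R^{-2}\operatorname{diag}(r)\big)\ge(\lambda-\eta)R^{-2}. \tag{4.2}$$

*Proof.* **Step 1: an event of high probability.** Choose $g_1,g_2,\dots\in C_c(\mathbb R^d)$ so that every bounded integrable function is the $L^1$ limit of a uniformly bounded sequence from this family. Let $\mathcal G_n$ be the event on which (4.1) holds and

$$\sum_{i\in\Lambda}\Big[-g_j\Big(\frac{i-o}R\Big)\xi_i-\Phi\Big(g_j\Big(\frac{i-o}R\Big)\Big)\Big]\le R^d+\sqrt R\qquad(o\in\Lambda,\ j\le R). \tag{4.3}$$

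The exponential of the left side has mean one, and $\mathrm e^{R^d}=n$. By Markov's inequality and a union bound, (4.3) fails with probability at most $R\mathrm e^{-\sqrt R}$. Thus $\mathbb P(\mathcal G_n)\to1$.

We show that, for some $\Theta$, (4.2) holds on $\mathcal G_n$ for all large $n$. Otherwise there is a sequence of realizations in $\mathcal G_n$ that violate (4.2), with $n\to\infty$ and $\Theta\to\infty$. The rest of the proof concerns this deterministic sequence.

**Step 2: localization.** Take $\psi\in C_c^\infty(\mathbb R^d)$ with $\sum_{k\in\mathbb Z^d}\psi(x-k)^2=1$, and put $\psi_k(i)=\psi(i/(\varrho R)-k)$. For every diagonal $V$ and every vector $\phi$,

$$\begin{aligned}
\sum_k(\psi_k\phi)^T(A+V)(\psi_k\phi)-\phi^T(A+V)\phi
&=\frac12\sum_{i,j}B_{ij}\phi_i\phi_j\sum_k(\psi_k(i)-\psi_k(j))^2\\
&\le\frac{C\|\phi\|_2^2}{\varrho^2R^2}.
\end{aligned}$$

Fix $\varrho$ large. We obtain vectors $\phi^{(n)}$, supported within distance $O(R)$ of sites $o_n\in\Lambda$, whose Rayleigh quotients for the matrix in (4.2) are at most $(\lambda-\eta/2)R^{-2}$. Normalize them by $\|\phi^{(n)}\|_2^2=R^d$.

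**Step 3: passage to the limit.** Since $w_i^*\le(q_i+f(0))^+$, we have, uniformly on $\Lambda$,

$$0\le r_i\le C,\qquad r_iz_i^*\le CR,\qquad(Az^*)_i=r_i-\xi_i+o(1). \tag{4.4}$$

The last error term is at most $f(\infty)-f(R)$.

Extend all vectors by zero to $\mathbb Z^d$. Let $\mathcal A$ be the identity minus the neighbour average on $\mathbb Z^d$. Then $\mathcal Az^*\le0$ outside $\Lambda$. Also,

$$\frac1{2d}\sum_{j\sim i}(z_j^*-z_i^*)^2=2z_i^*(\mathcal Az^*)_i-\big(\mathcal A((z^*)^2)\big)_i.$$

Sum this identity against a smooth nonnegative cutoff at scale $R$, moving $\mathcal A$ onto the cutoff in the last term. By (4.1) and (4.4), the sum of the left side over any cube of side $O(R)$ is $O(R^{d+2})$.

Associate with a vector $v$ the step function $x\mapsto v_{o_n+\lfloor Rx\rfloor}$. The step functions of $z^*/R^2$ and $\phi^{(n)}$, together with their difference quotients, are bounded in $L^2_{\rm loc}$. By the Kolmogorov–Riesz theorem and weak compactness, we may pass to a subsequence along which:

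- $z^*/R^2\to Z$ in $L^2_{\rm loc}$, where $Z$ is bounded and nonnegative;
- $\phi^{(n)}\to\phi\in H^1(\mathbb R^d)$ in $L^2$;
- $\xi\to\bar\xi$ and $r\to\bar r\ge0$ weakly-$*$ in $L^\infty$;
- the rescaled grids converge to an open product $Q$ of lines and half-lines.

The functions $Z$ and $\phi$ vanish outside $Q$. By (4.4), $\bar rZ=0$. Since $\Theta\to\infty$, we also have $\bar r\phi^2=0$. Hence both $Z$ and $\phi$ vanish almost everywhere outside

$$E=\{x\in Q:\bar r(x)=0\}.$$

By lower semicontinuity,

$$\int\phi^2=1,\qquad\frac1{2d}\int|\nabla\phi|^2\le\lambda-\frac\eta2. \tag{4.5}$$

In the sense of distributions, $-\Delta Z/(2d)\le(\bar r-\bar\xi)1_Q$, with equality in $Q$. On $Q\setminus E$ we have $Z=0$, and therefore $\bar r-\bar\xi=0$ almost everywhere there. It follows that

$$\bar\xi\,1_E\le\frac1{2d}\Delta Z\quad\text{in }\mathbb R^d. \tag{4.6}$$

Finally, (4.3) and the local Lipschitz continuity of $\Phi$ give

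$$\int_Q\big(-g\bar\xi-\Phi(g)\big)\le1\quad\text{for every bounded integrable }g. \tag{4.7}$$

**Step 4: the measure of $E$.** For $u\ge1$, let $\chi(x)=\exp\big(1-\sqrt{1+|x/u|^2}\big)$. Then $0<\chi\le1$ and $|\Delta\chi|\le Cu^{-2}\chi$. Exponential decay allows us to test (4.6) with $\chi$. As $Z$ is bounded and vanishes outside $E$, this gives

$$\int_E\bar\xi\chi\le Cu^{-2}\int_E\chi.$$

Convexity gives $\Phi(\alpha_*\chi)\le-\mathcal I\chi$. Taking $g=\alpha_*\chi1_E$ in (4.7), we obtain

$$(\mathcal I-C\alpha_*u^{-2})\int_E\chi\le1.$$

Letting $u\to\infty$ yields $|E|\le1/\mathcal I$. The Faber–Krahn inequality now gives $\frac1{2d}\int|\nabla\phi|^2\ge\lambda$, which contradicts (4.5). ∎

**Lemma 4.2.** *In cases (i) and (ii), for every $\eta>0$ there are $c_1>0$ and $\phi\in C_c^\infty(\mathbb R^d)$ such that*

$$0\le\phi\le1,\qquad\frac1{2d}\int|\nabla\phi|^2\le(\lambda+\eta)\int\phi^2,\qquad\int\phi^2\ge c_2\int\phi>0,$$

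*where $c_2>0$ depends only on $d$, and the following holds. With high probability there is $o\in\mathbb Z^d$ such that*

$$S_0=\{i\in\mathbb Z^d:(i-o)/R\in\operatorname{supp}\phi\}$$

*lies in $\Lambda$, and $z_i^*\ge c_1R^2$ on $S_0$.*

*Proof.* In case (i), let $O$ be an open ball of volume $v<1/\mathcal I$, with $v$ close to $1/\mathcal I$. In case (ii), let $O=(0,1)^d$. Choose $\phi\in C_c^\infty(O)$, with values in $[0,1]$, close in $H^1$ to the first Dirichlet eigenfunction of $O$ normalized to have maximum one. This gives the three displayed properties.

Suppose that $S=\{i:(i-o)/R\in O\}$ lies in $\Lambda$, and put $G=A_S^{-1}$. Since $Az^*\ge-\xi$ and $z^*\ge0$, we have $z_S^*\ge-G\xi_S$.

The number $(G\mathbf 1)_i$ is the mean exit time of simple random walk from $S$. It therefore lies between $\operatorname{dist}(i,S^c)^2$ and $(\operatorname{diam}S+1)^2$. Comparison with the superharmonic function $i\mapsto d(\operatorname{diam}S+1-|i_1-j_1|)$ gives $G_{ij}\le CR$. Thus $\sum_jG_{ij}^2\le CR^3$.

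Suppose that the $\xi_i$, $i\in S$, are i.i.d. and bounded with mean $-m'<0$. Hoeffding's inequality and a union bound show that the event

$$\mathcal E_S=\Big\{\|G(\xi_S+m'\mathbf 1)\|\le R^{7/4},\quad\sum_{i\in S}\xi_i\ge-2m'|S|\Big\}$$

has probability tending to one. On this event, $z_i^*\ge c_1R^2$ on $S_0$ for large $R$. With $o=0$, this proves case (ii).

In case (i), tilt the law of each $\xi_i$ by the density $\mathrm e^{-\alpha\xi_i-\Phi(\alpha)}$, where $\alpha>\alpha_*$. The tilted mean is $-m'=-\Phi'(\alpha)<0$. Choose $\alpha$ so close to $\alpha_*$ that $v(\mathcal I+2\alpha m')<1$.

The tilted probability of $\mathcal E_S$ tends to one, and $|S|=(v+o(1))\log n$. Under the original law, therefore,

$$\mathbb P(\mathcal E_S)\ge\tfrac12\exp\big(-(\mathcal I+2\alpha m')|S|\big)\ge n^{-1+c}$$

for some $c>0$ and all large $n$. The grid contains at least a constant times $n/\log n$ disjoint translates of $S$. Their events are independent, so one of them occurs with high probability. ∎

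*Proof of Theorem 4.2.* We first treat (i) and (ii). Fix a small $\eta>0$.

In case (i), take $\Theta$ from Lemma 4.1 for $\eta/2$, and put $V=\Theta R^{-2}\operatorname{diag}(r)$. For large $n$, Lemma 3.2 applies with this $V$ whenever $\|e_0\|\le c_0R^2/\Theta$. In case (ii), take $V=0$, and recall that $\lambda_{\min}(A)=1-\cos(\pi/(N+1))$.

The matrix $(I+V)^{-1/2}B(I+V)^{-1/2}$ is symmetric and nonnegative. Its spectral norm is therefore its largest eigenvalue, which is at most $1-\lambda_{\min}(A+V)/(1+\|V\|)$. Since $\|V\|\to0$, with high probability

$$\|F_p\|_2\le\exp\big(-(\lambda-\eta)p/R^2\big)\qquad\text{for all }p\ge R^2. \tag{4.8}$$

Let the walk of Section 3 continue on $\mathbb Z^d$ after leaving $\Lambda$, with factor zero. In either sweep direction, exactly half the neighbours of a site precede it. Hence the clock times of the rounds are i.i.d., with finite variance and mean $a/2+1-b/4=\nu$.

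**Upper bound.** Let $T\ge3$, $p=\lceil TR^2\rceil$ and $p_1=\lceil R^2\rceil$. Entrywise, $F_p\le B^{p_1}F_{p-p_1}$, and each row of $B^{p_1}$ has Euclidean norm at most $CR^{-d/2}$.

Split $\mathbf 1$ into its parts inside and outside the cube with centre $i$ and half-side $\sqrt{2\lambda}\,TR$. Apply (4.8) to the first part, and Hoeffding's inequality for $X_p$ to the second. This gives

$$(F_p\mathbf 1)_i\le CT^{d/2}\mathrm e^{-(\lambda-\eta)T}+C\mathrm e^{-\lambda T}.$$

Fix $T$ so large that the right side is at most $\frac12\mathrm e^{-(\lambda-2\eta)T}$. By (3.7) and the law of large numbers, $\lceil(1+\eta)\nu p/2\rceil$ iterations reduce the error by the factor $\mathrm e^{-(\lambda-2\eta)T}$ when $n$ is large. This block can be repeated.

In case (i), (4.1) shows that the required bound $\|e_0\|\le c_0R^2/\Theta$ is reached after $O(R^2)$ preliminary iterations. Thus, with high probability and for all $\varepsilon\le1/2$,

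$$K_n(\varepsilon)\le C_\eta R^2+\frac{(1+2\eta)\nu R^2}{2(\lambda-2\eta)}\log\frac1\varepsilon. \tag{4.9}$$

**Lower bound.** Now fix $T\ge3$ first, and take $\eta\le1/(10T)$ in (4.8) and Lemma 4.2. Start with the error $e_{0,i}=\phi_i:=\phi((i-o)/R)$. This start is allowed, because $\|e_0\|\le1\le8\|x^*\|$ for large $n$.

By (3.3), all iterates are positive on $S_0$. Therefore $\sigma_{\ell,i}=1$ and $J_{\ell,i}\le f'(c_1R^2-2)$ there. Concavity and boundedness give
$$uf'(u)\le2\big(f(u)-f(u/2)\big)\to0\qquad(u\to\infty).$$
So jumps within $S_0$ have factor one, and holds in $S_0$ have factor $1-o(R^{-2})$.

Put $\ell=2\lfloor\nu TR^2/2\rfloor$. Choose even integers

$$p=TR^2-R^{3/2}+O(1),\qquad p'=TR^2+R^{3/2}+O(1).$$

By the inequalities of Chebyshev and Kolmogorov, the walk satisfies, with probability tending to one,

$$\tau_p<\ell<\tau_{p'},\qquad\max_{p\le j\le p'}|X_j-X_p|\le R^{7/8}.$$

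On this event, $\phi_Y=\phi_{X_p}+o(1)$. Moreover, either $\phi_{X_p}=O(R^{-1/8})$, or all of $X_p,\dots,X_{p'}$ lie in $S_0$.

Let $\mathcal S$ be the event that $X_0,\dots,X_p\in S_0$. At most $\ell=O(R^2)$ holds occur before clock zero. Hence (3.5) and (3.6) give, uniformly for $i\in S_0$,

$$\begin{aligned}
e_{\ell,i}&\ge\mathbb E[\phi_{X_p};\mathcal S]-\mathbb E[|W_p|\phi_{X_p};\mathcal S^c]-o(1)\\
&\ge2\,\mathbb E[\phi_{X_p};\mathcal S]-\mathbb E[|W_p|\phi_{X_p}]-o(1)\\
&\ge2\big((B_{S_0})^p\phi\big)_i-(F_p\phi)_i-o(1).
\end{aligned}$$

Since $p$ is even, the spectral theorem and Jensen's inequality give

$$\frac{\phi^T(B_{S_0})^p\phi}{\phi^T\phi}\ge\Big(\frac{\phi^TB\phi}{\phi^T\phi}\Big)^p\ge\mathrm e^{-(\lambda+\eta)T}-o(1).$$

Together with (4.8) and $\eta T\le1/10$, this yields, for large $n$,

$$\frac{\phi^Te_\ell}{\phi^T\phi}\ge2\mathrm e^{-(\lambda+\eta)T}-\mathrm e^{-(\lambda-\eta)T}-o(1)\ge\tfrac12\mathrm e^{-\lambda T}.$$

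Therefore $\|e_\ell\|>\frac14c_2\mathrm e^{-\lambda T}\|e_0\|$. For small fixed $\varepsilon$, choose $T=\lambda^{-1}\log(c_2/(4\varepsilon))$. Then, with high probability,

$$K_n(\varepsilon)\ge\frac{\nu R^2}{2\lambda}\log\frac{c_2}{4\varepsilon}.$$

With (4.9), this proves (i) and (ii).

**The critical case.** We have $\|B^p\|\le1/4$ for some $p=O(N^2)$. The upper bound in (iii) thus follows from (3.7) with $V=0$.

For the lower bound, put $H=8\|x^*\|\ge\|z^*\|$. Let $\chi\in C_c^\infty((0,1)^d)$ be nonnegative and nonzero, and write $\chi_i=\chi(i/N)$. Summation by parts gives $|\chi^TAy|\le C_\chi\|y\|N^{d-2}$. Applying this to $z^*$ and to a maximizer in (3.1), we obtain

$$-\chi^Tq\le C_\chi HN^{d-2},\qquad\mu(H,H)\le C_\chi\big(HN^{-2}+N^{-d}|\chi^Tq|\big). \tag{4.10}$$

Take $k$ such functions with disjoint supports. By the central limit theorem, there is $c_k>0$ such that each satisfies $\chi^Tq\le-c_kN^{d/2}$ with probability at least $1/3$, for large $N$. These events are independent. The first inequality in (4.10) therefore gives $H\ge c_k'N^{2-d/2}$ with probability at least $1-(2/3)^k$.

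Choose $k$ with $(2/3)^k\le\eta/2$. For one fixed $\chi$, Chebyshev's inequality gives $|\chi^Tq|\le C_\eta N^{d/2}$ with probability at least $1-\eta/2$. On both events, the second inequality in (4.10) gives $\mu(H,H)\le C_\eta'HN^{-2}$. Theorem 3.2 completes the proof. ∎

**Remark 4.1.** The threshold and the constants in (i) and (ii) depend on the source only through $f(\infty)$. Case (i) also shows that the order $\kappa(s)$ in Theorem 4.1 cannot be improved in general.

## 5. Examples

The following examples are analytical; no computations are reported.

**Example 5.1.** Consider Example 4.1 of [6]. The matrix has diagonal blocks $\operatorname{tridiag}(-1,4,-1)$ of even order $N$, and blocks $-I$ on the first two block superdiagonals. The other data are

$$q=(1,-1,1,-1,\dots)^T,\qquad f_i(z)=\sqrt{z^2+1/4},\qquad\Omega=D+I.$$

For TMGS, (H1) and (H2) hold with $\delta=1/4$. The row sums vanish away from the boundary of the grid, so $\|A^{-1}\|\to\infty$.

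Let $y_i=0$ for odd $i$ and $y_i=1/2$ for even $i$. Then $Ay+q+f(0)\ge\frac12\mathbf 1$, so $\mu(1/2,0)\ge1/8$. By (3.9) and $w^*\le\frac32\mathbf 1$, we have $\|x^*\|\le1/2$.

Theorem 3.1 shows that TMGS started at zero needs $O(\log(1/\varepsilon))$ iterations, uniformly in $n$. A stopping rule in the Euclidean norm adds $O(\log n)$ iterations. This is consistent with the slow growth in Table 2 of [6].

**Example 5.2.** Theorem 3.1 fails without the second sweep. Let $A=I-L$, where $L$ has ones on the first subdiagonal. Let $f=0$ and $q=(1,\dots,1,-1)^T$. With $c=1/(2+2\delta)$, we have $x^*=(-c,\dots,-c,1/2)^T$. The vector $y=(0,\dots,0,2)^T$ gives $\mu(2,0)\ge1$, so TMGS started at zero needs $O(\log(1/\varepsilon))$ iterations.

Now use forward sweeps only, again from zero, and let $e^{(k)}$ be the error after $k$ sweeps. On the first $n-1$ components, induction gives $x^{(k)}\le0$ and

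$$e^{(k)}=(-1)^kc\,P^k\mathbf 1,\qquad P=\big((2+\delta)I-L\big)^{-1}(\delta I+L).$$

The matrix $P$ is a truncated convolution with the probability distribution whose generating function is $(\delta+u)/(2+\delta-u)$. This distribution has mean $2/(1+\delta)$. By Markov's inequality, $(P^k\mathbf 1)_{n-1}\ge1/2$ for $k\le(n-1)/4$.

For $k+1\le(n-1)/4$, the last row of the iteration therefore gives

$$(2+\delta)|e_n^{(k+1)}|+\delta|e_n^{(k)}|\ge|e_{n-1}^{(k+1)}-e_{n-1}^{(k)}|\ge c.$$

Hence $|z_n-z_n^*|\ge2c^2$ at one of any two consecutive iterates in this range. The one-step method needs a number of sweeps at least proportional to $n$ before its error stays small.

**Example 5.3.** In Theorem 4.2, take $d=2$, TMGS with $\delta=1/4$, and $q_i=\pm1$ with equal probabilities. Then $\nu=7/8$ and $\lambda_2\approx18.17$.

For the constant source $f=-1/2$, case (ii) gives about $0.089\,n\log(1/\varepsilon)$ iterations. For the saturating source $f(z)=-1/2+z/(8+z)$, case (i) applies with $\mathcal I=\frac34\log3-\log2$. It gives about $0.74\log n\,\log(1/\varepsilon)$ iterations. Both figures are asymptotic, in the sense of $\simeq$.

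## 6. Conclusions

Under (H1) and (H2), a feasibility margin bounds the iteration count of the two-step modulus-based method. For $M$-matrices with admissible concave sources, it determines the order of the halving time from large balls of initial vectors. For the random models of Section 4, this leads to polylogarithmic bounds without any assumption on the conditioning of the whole matrix, and to a phase transition with explicit constants on grids.

The results do not cover $\omega>1$ or $\Omega=D$. The lower bounds concern the worst initial vector in a ball, not necessarily the zero vector. The critical case with a nonconstant source remains open.
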